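# A Short Proof of the Implicit Bias of Gradient Descent on Generalized Gated Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lippl, Abbott and Chung characterized the limit direction of gradient descent on generalized gated linear networks as a stationary point of a fixed margin problem. We give a self-contained proof that fits on a page. If the limit were not stationary, one fixed linear function of the weights would eventually increase at every step and yet tend to $-\infty$. The argument holds for every dataset and all positive learning rates, and it removes the assumption that the gradients converge in direction. It also yields complementary slackness when all contexts have the same degree. An example shows that this last property can fail for unequal degrees.

## 1 Introduction

A classifier trained with an exponentially tailed loss keeps increasing its weights after it fits the data, so its eventual predictions depend on the direction in which the weights diverge. For linear predictors, Soudry et al. (2018) identified this direction as the maximum margin solution. Gunasekar et al. (2018b) treated predictors parameterized by a homogeneous polynomial and obtained a stationary point of a margin problem in weight space. Nacson et al. (2019) and Lyu and Li (2020) reached the same conclusion for nonlinear homogeneous models.

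Lippl et al. (2022, Theorem 3.1) allowed the polynomial, and even its degree, to depend on a context attached to each input. More recently, Katzhendler et al. (2026) covered inhomogeneous polynomials and found that the data points of lowest effective degree determine the limit.

These proofs obtain the Lagrange multipliers as limits of quantities computed along the trajectory, and much of their length goes into justifying those limits. We argue by separation instead.

- We prove the theorem of Lippl et al., under weaker assumptions, from the sign of a single inner product. The complete proof is in Appendix A.1 and uses no earlier result on gradient descent.
- We distinguish two meanings of stationarity. The one used in the original proof holds for arbitrary degrees. The stronger one holds for equal degrees and is false in general.
- We show that the same argument covers momentum and the setting of Katzhendler et al.

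## 2 Generalized Gated Linear Networks

In a gated linear network (GLN), each hidden unit is linear, but a context selects which weights it uses. With two layers, for example, the context $\gamma=(\gamma_1,\dots,\gamma_H)$ produces the linear predictor $\sum_h w^{(2)}_h w^{(1)}_{h\gamma_h}$, which is a quadratic function of the weights.

A *generalized GLN* assigns to each context a homogeneous polynomial map $\mathcal P_\gamma:\mathbb R^P\to\mathbb R^D$ of degree $\nu_\gamma$ and computes $f_w(x;\gamma)=\langle\mathcal P_\gamma(w),x\rangle$. Given data $(x^{(n)},y^{(n)},\gamma^{(n)})_{n=1}^N$ with $y^{(n)}\in\{-1,1\}$, we write

$$
q_n(w):=y^{(n)}f_w(x^{(n)};\gamma^{(n)})
$$

for the margin of the $n$th point. It is a homogeneous polynomial of degree $\nu_n:=\nu_{\gamma^{(n)}}$. The network is trained by

$$
w^{(t+1)}=w^{(t)}-\eta_t\nabla\mathcal L(w^{(t)}),\qquad \mathcal L(w)=\sum_{n=1}^N\ell(q_n(w)),
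\tag{1}
$$

with arbitrary learning rates $\eta_t>0$. All norms are Euclidean.

## 3 Asymptotic Behavior of Learning in Generalized GLNs

### 3.1 Background: Support Vectors and Stationarity

The fixed margin problem is

$$
\min\|w\|^2\quad\text{s.t. } q_n(w)\ge1\text{ for all }n.
\tag{2}
$$

Lippl et al. express the stationarity of a feasible point $w$ by the equation

$$
w=\sum_\gamma\nabla\mathcal P_\gamma(w)\sum_{n\in S_\gamma}\lambda_ny^{(n)}x^{(n)}
=\sum_\gamma\sum_{n\in S_\gamma}\lambda_n\nabla q_n(w),\qquad\lambda_n\ge0.
\tag{3}
$$

In their proof, the support set $S_\gamma$ consists of the points whose margin is smallest *within context $\gamma$*. We call a feasible point satisfying (3) *stationary*.

The Karush–Kuhn–Tucker (KKT) conditions also ask for complementary slackness, meaning that $\lambda_n=0$ unless $q_n(w)=1$. We call such a point a *KKT point*. The second notion is stronger because the smallest margin within a context may exceed one.

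### 3.2 The Limit Direction

We make four assumptions.

**Assumption 1.** The loss $\ell$ is positive and differentiable, and for some $a>0$ it satisfies $-\ell'(u)=\exp(-(a+o(1))u)$ as $u\to\infty$.

**Assumption 2.** $\mathcal L(w^{(t)})\to0$.

**Assumption 3.** $w^{(t)}/\|w^{(t)}\|\to\hat w$.

**Assumption 4.** $m_n:=q_n(\hat w)>0$ for all $n$.

Assumptions 2–4 are those of Lippl et al. Their exponential-like losses decrease to zero and have $-\ell'(u)\sim ce^{-au}$ with $c>0$, so they satisfy Assumption 1. We omit their fifth assumption, that the gradient with respect to each context's linear predictor converges in direction.

All degrees $\nu_n$ are at least one, since a constant margin would contradict Assumption 2. We order the data first by degree and then by margin, and collect the minimizers:

$$
\nu:=\min_n\nu_n,\qquad m:=\min_{n:\,\nu_n=\nu}m_n,\qquad S:=\{n:\nu_n=\nu,\ m_n=m\}.
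$$

**Theorem 3.1.** *Under Assumptions 1–4,*

$$
\hat w=\sum_{n\in S}\lambda_n\nabla q_n(\hat w)\quad\text{for some }\lambda_n\ge0,
\tag{4}
$$

*and a positive multiple $w^*$ of $\hat w$ is a stationary point of (2). If all degrees are equal, $w^*$ is a KKT point of (2).*

The degrees are equal in both architectures that Lippl et al. study, GLNs and frozen-gate ReLU networks.

### 3.3 Proof Sketch

#### 3.3.1 Background: Earlier Proofs

Gunasekar et al. (2018b) assume that the gradient with respect to the linear predictor converges in direction. They identify its limit using a lemma stated for almost all datasets (Gunasekar et al., 2018a). They then sum the updates, bound the accumulated error, and check that the leading term does not vanish. Lippl et al. extend that lemma to exponential-like losses, carry out the summation in each context, and pass to a subsequence on which the relative contributions of the contexts converge.

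Other proofs avoid assuming that the gradient converges. Lyu and Li (2020) use a monotone smoothed margin to produce approximate KKT points and then take a limit. Schechtman and Schreuder (2025) compare the normalized iterates with a differential inclusion. Gronich and Vardi (2026b), in their analysis of Adam, integrate the gradient over time windows and take a limit. These results also dispense with Assumption 3, but they require a common degree and either continuous time or restricted learning rates.

The closest result is Theorem 5.1 of Katzhendler et al. (2026), stated for the exponential loss and non-increasing learning rates. They show that the points of lowest degree and, among those, lowest margin dominate the gradient. They then analyze an approximate multiplicative-weights recursion for the dual variables and extract a subsequence along which the negative gradient aligns with $\hat w$.

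#### 3.3.2 Proof Sketch of Theorem 3.1

If (4) fails, some vector $v$ has a positive inner product with every $\nabla q_n(\hat w)$, $n\in S$, and a negative one with $\hat w$. Because $S$ dominates the gradient, every late update increases $\langle v,w^{(t)}\rangle$. Because the weights diverge along $\hat w$, the same quantity tends to $-\infty$. Only the sign of each update matters, so there are no errors to accumulate, dual variables to track, or subsequences to choose.

The ingredients are known. The dominance of support vectors goes back to Soudry et al. (2018), and the ordering by degree appears in Katzhendler et al. The separation is Gordan's (1873) alternative, used as in the textbook derivation of the optimality conditions of John (1948). Euler's identity rules out a degenerate multiplier, as in Lyu and Li (2020). Following an inner product with a fixed vector is familiar from the perceptron (Novikoff, 1962). Our contribution is to apply the alternative directly to the trajectory, in place of the limiting arguments above.

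## 4 Generalized GLNs with Unequal Degrees

The equal-degree hypothesis in the last sentence of Theorem 3.1 cannot be dropped, even under all five original assumptions.

**Proposition 4.1.** *Take two data points with $x^{(n)}=y^{(n)}=1$, one in each of the contexts*

$$
\mathcal P_1(w)=w_1,\qquad\mathcal P_2(w)=\tfrac14(w_1+w_2)^2.
$$

*Run (1) from $w^{(0)}=0$ with the exponential or logistic loss and any constant learning rate. Then Assumptions 1–4 hold and the contextwise gradients converge in direction, but no multiple of $\hat w$ is a KKT point of (2).*

With unequal degrees, the solutions of (2) can change direction when the required margin changes, and gradient descent only responds to large margins. This suggests the following replacement.

**Proposition 4.2.** *Under Assumptions 1–4, for every sufficiently large $\rho$, the point $(\rho/m)^{1/\nu}\hat w$ is a KKT point of (2) with the constraints replaced by $q_n(w)\ge\rho$. Moreover, $m^{-1/\nu}\hat w$ is a KKT point of*

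$$
\min\|w\|^2\quad\text{s.t. } q_n(w)\ge1\text{ if }\nu_n=\nu,\qquad q_n(w)\ge0\text{ if }\nu_n>\nu.
\tag{5}
$$

Problem (5) is due to Katzhendler et al. (2026). Both propositions are proved in Appendix A.2.

## 5 Momentum and Inhomogeneous Predictors

Lippl et al. use momentum in some experiments and note that their theorem does not cover it. Gronich and Vardi (2026a) treat momentum for a common degree, in continuous time and with decaying learning rates. The separation argument handles the discrete iteration directly.

**Proposition 5.1.** *Theorem 3.1 and Proposition 4.2 remain true if $\mu(w^{(t)}-w^{(t-1)})$, with $0\le\mu<1$, is added to the update (1).*

The argument also needs homogeneity only asymptotically.

**Proposition 5.2.** *Let the $q_n$ be arbitrary polynomials and let Assumptions 1–3 hold. Suppose there are homogeneous polynomials $p_n$ of degrees $\nu_n\ge1$ such that*

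$$
\frac{q_n(w^{(t)})}{\|w^{(t)}\|^{\nu_n}}\to p_n(\hat w)>0,\qquad
\frac{\nabla q_n(w^{(t)})}{\|w^{(t)}\|^{\nu_n-1}}\to\nabla p_n(\hat w).
$$

*Then the conclusions of Theorem 3.1 and Proposition 4.2 hold with $p_n$ in place of $q_n$.*

The effective-degree assumption of Katzhendler et al. supplies these limits with $p_n(\hat w)\neq0$, and Assumption 2 forces the sign. We thus recover their Theorem 5.1 without its condition on the learning rates. Both propositions are proved in Appendix A.3.

## 6 Discussion

Stationarity of the limit direction follows from two facts: the weights diverge, and the smallest margins dominate the gradient. Weight sharing between contexts causes no difficulty, because one separating vector serves all of them. Like the original theorem, ours assumes that the loss vanishes and that the direction converges with positive margin. It does not say when these assumptions hold or which stationary point is selected.

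## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

**Primal feasibility.** Set $w^*:=\alpha\hat w$ with $\alpha:=\max_nm_n^{-1/\nu_n}$. Then $q_n(w^*)=\alpha^{\nu_n}m_n\ge1$ for all $n$. If the degrees are equal, then $\alpha=m^{-1/\nu}$ and equality holds on $S$.

**Stationarity.** Write $r_t:=\|w^{(t)}\|$ and $g_n:=\nabla q_n(\hat w)$. The function $\mathcal L$ is positive and continuous, hence bounded away from zero on every ball. Assumption 2 therefore gives $r_t\to\infty$.

*Step 1: $S$ dominates the gradient.* By homogeneity and Assumption 3,

$$
q_n(w^{(t)})=r_t^{\nu_n}(m_n+o(1)),\qquad\nabla q_n(w^{(t)})=r_t^{\nu_n-1}(g_n+o(1)).
\tag{6}
$$

The $n$th point thus contributes $b_n^{(t)}(g_n+o(1))$ to $-\nabla\mathcal L(w^{(t)})$, where, by Assumptions 1 and 4,

$$
b_n^{(t)}:=-\ell'(q_n(w^{(t)}))\,r_t^{\nu_n-1}=\exp\big(-(am_n+o(1))\,r_t^{\nu_n}\big).
$$

Fix $k\in S$. If $n\notin S$, then either $\nu_n>\nu$, or $\nu_n=\nu$ and $m_n>m$. In both cases $b_n^{(t)}/b_k^{(t)}\to0$, so the $n$th term can be absorbed into the $o(1)$ of the $k$th. For large $t$, this leaves

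$$
-\nabla\mathcal L(w^{(t)})=\sum_{n\in S}b_n^{(t)}(g_n+o(1)),\qquad b_n^{(t)}>0.
\tag{7}
$$

*Step 2: separation.* Let $v$ be the shortest vector in the convex hull of $\{-\hat w\}\cup\{g_n:n\in S\}$. Every $z$ in this hull satisfies $\langle v,z\rangle\ge\|v\|^2$, because $\|v+s(z-v)\|^2$ has nonnegative derivative at $s=0$.

Suppose $v\ne0$. Then $\langle v,g_n\rangle>0$ for all $n\in S$, so by (1) and (7) the sequence $\langle v,w^{(t)}\rangle$ is eventually increasing. But also $\langle v,\hat w\rangle<0$, so

$$
\langle v,w^{(t)}\rangle=r_t\big(\langle v,\hat w\rangle+o(1)\big)\to-\infty,
$$

a contradiction. Hence $v=0$. That is, there are nonnegative numbers $\theta_0$ and $(\theta_n)_{n\in S}$, with total sum one, such that

$$
\theta_0\hat w=\sum_{n\in S}\theta_ng_n.
\tag{8}
$$

*Step 3: normalization.* Euler's identity gives $\langle\hat w,g_n\rangle=\nu m$ for $n\in S$. The inner product of (8) with $\hat w$ is therefore $\theta_0=\nu m(1-\theta_0)$, so $\theta_0\ne0$. Dividing (8) by $\theta_0$ proves (4). By homogeneity,

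$$
c\hat w=\sum_{n\in S}c^{2-\nu}\lambda_n\nabla q_n(c\hat w)\quad\text{for every }c>0.
\tag{9}
$$

Points in one context share a degree, so $S\subseteq\bigcup_\gamma S_\gamma$. Taking $c=\alpha$, with zero multipliers outside $S$, gives (3) at $w^*$. If the degrees are equal, the constraints in $S$ are tight and $w^*$ is a KKT point. ∎

### A.2 Unequal Degrees

*Proof of Proposition 4.1.* Both losses satisfy Assumption 1, and $\tfrac12e^{-u}\le-\ell'(u)\le e^{-u}$ for $u\ge0$. With $s=w_1+w_2$, the updates are

$$
\Delta w_2=-\eta\,\ell'(s^2/4)\,s/2,\qquad\Delta w_1=-\eta\,\ell'(w_1)+\Delta w_2.
$$

By induction, both coordinates are nonnegative and nondecreasing. The bound $\Delta w_1\ge\tfrac\eta2e^{-w_1}$ forces $w_1\to\infty$. Since $s\ge w_1$, the loss tends to zero and

$$
0\le\Delta w_2/\Delta w_1\le s\,e^{s-s^2/4}\to0.
$$

Thus $w_2\le\varepsilon w_1+O(1)$ for every $\varepsilon>0$. It follows that $\hat w=(1,0)$, with margins $1$ and $1/4$. Each contextwise gradient is a negative scalar, so its direction is constant.

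The point $(c,0)$ is feasible only if $c\ge2$, and then the first constraint is slack. The KKT conditions would make $(c,0)$ a multiple of $\nabla q_2(c,0)=\tfrac c2(1,1)$, which is impossible. ∎

*Proof of Proposition 4.2.* For $c=(\rho/m)^{1/\nu}$,

$$
q_n(c\hat w)=\rho\,c^{\nu_n-\nu}m_n/m.
$$

This equals $\rho$ on $S$ and is at least $\rho$ whenever $\nu_n=\nu$. If $\nu_n>\nu$, it is always positive, and it exceeds $\rho$ once $\rho$ is large. Equation (9) now gives both claims, the second with $\rho=1$. ∎

### A.3 Momentum and Inhomogeneous Predictors

*Proof of Proposition 5.1.* The update rule enters only in Step 2. Suppose $v\ne0$ and put $d_t:=\langle v,w^{(t+1)}-w^{(t)}\rangle$. By (7), there is a $T$ such that $d_t\ge\mu d_{t-1}$ for all $t>T$. Hence $d_t\ge-\mu^{t-T}|d_T|$ for $t>T$. This bound is summable, so $\langle v,w^{(t)}\rangle$ is bounded below, which again contradicts its divergence to $-\infty$. ∎

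*Proof of Proposition 5.2.* Put $m_n:=p_n(\hat w)$ and $g_n:=\nabla p_n(\hat w)$. As before $r_t\to\infty$, and (6) now holds by hypothesis, so Steps 1 and 2 apply unchanged. Primal feasibility, Step 3 and the proof of Proposition 4.2 do not involve the trajectory, and they apply to the homogeneous polynomials $p_n$. ∎
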